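# The Holevo Bound on Subcodes Determines the Quantum Sample Complexity of Linear Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest lower bound on quantum sample complexity divides the number of bits to be learned by the Holevo information of one quantum example. Arunachalam and de Wolf found that this loses a logarithmic factor on the hard instances of PAC learning and on the codeword states of constant-rate codes. We ask how much it can lose on an arbitrary binary linear code, under an arbitrary known distribution.

For a code of dimension $k$, let $\Lambda$ be the largest ratio, over all subcodes, of dimension to one-example Holevo information. We prove that the number $T^*$ of quantum examples needed to identify a codeword satisfies
$$
\Lambda/4\;\le\;T^*\;\le\;O\big(\Lambda\log(2\Lambda)\log(2k)\big).
$$
The length of the code, which may be exponential in $k$, does not appear. Both ends are attained up to constant factors. We also determine the information in $T$ examples from one-example quantities, up to a constant factor and an unavoidable rescaling of $T$ by $\log T$.

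In particular, this characterizes the distributions under which $k$-bit parities can be identified from $\operatorname{polylog}(k)$ quantum examples. It also determines the mixing time of every random walk on $\mathbb F_2^k$ up to the same two logarithms. The proofs use the polynomial Freiman–Ruzsa theorem.

## 1 Introduction

### 1.1 Codeword states and Holevo's bound

Let $M\in\mathbb F_2^{n\times k}$ have rows $m_1,\dots,m_n$, and let $D$ be a distribution on $[n]$. We assume that the rows in the support of $D$ span $\mathbb F_2^k$. Each message $a\in\mathbb F_2^k$ defines a concept $i\mapsto a\cdot m_i$, whose truth table is the codeword $Ma$. Parities, low-degree polynomials, and the class of all functions on a finite set have this form. A *quantum example* [BJ99] for the concept is the state
$$
|\psi_a\rangle=\sum_{i\in[n]}\sqrt{D(i)}\,|i,a\cdot m_i\rangle .
$$
For uniform $D$ these are the *codeword states* of Arunachalam and de Wolf [AdW18].

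Let $T^*$ be the least $T$ for which some measurement on $|\psi_a\rangle^{\otimes T}$ returns $a$ with probability at least $4/5$, for every $a$. The measurement may depend on $M$ and $D$. If all nonzero codewords have $D$-weight above $2\varepsilon$, this task is equivalent to PAC learning with error $\varepsilon$ under $D$.

A classical learner needs at least $k$ examples, since each label is one bit. The quantum complexity varies much more. It is $O(1)$ for parities under the uniform distribution [BV97], and $\Omega(k)$ for the codeword states of constant-rate codes [AdW18].

The first proof technique of [AdW18] is an information count in three steps. The learner must acquire many bits; $T$ examples carry at most $T$ times the information of one; and one example carries few bits. This count can be applied to any subspace $W\le\mathbb F_2^k$ of messages. Write $S$ for von Neumann entropy and put
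$$
\chi(W)=S\Big(\mathop{\mathbb E}_{a\in W}|\psi_a\rangle\langle\psi_a|\Big),
\qquad
\Lambda=\max_{W\ne0}\frac{\dim W}{\chi(W)}\ \ge 1 .
$$
The count gives $T^*=\Omega(\Lambda)$. In [AdW18] it fell short by a logarithm, and a second technique was needed to remove the loss.

**How far short can it fall?** For long codes it is not evident that the loss is small. The quantity $\Lambda$ sees only one example, and later examples might mostly repeat the information in the first. Suppose, for instance, that $\Lambda=O(1)$. The one-dimensional subcodes then force constant relative distance, so $O(k)$ measured examples suffice. This leaves the whole range between $1$ and $k$ open.

### 1.2 Our results

Our main result is that the count is nearly tight for every linear class and every distribution.

**Theorem 1.** *For all $M$ and $D$,*
$$
\Lambda/4\le T^*\le O\big(\Lambda\log(2\Lambda)\log(2k)\big).
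$$
*For $\delta\in(0,1)$, failure probability $\delta$ can be achieved with $O(\Lambda\log(2\Lambda)\log(2k/\delta))$ examples.*

So $\Lambda=O(1)$ implies $T^*=O(\log k)$. It was observed in [AdW18] that the Bernstein–Vazirani algorithm breaks down far from the uniform distribution. Theorem 1 says when its advantage can be recovered by some other measurement: parities can be identified from $\operatorname{polylog}(k)$ quantum examples under $D$ if and only if $\Lambda\le\operatorname{polylog}(k)$.

Our second result describes how information accumulates before identification is possible. Define
$$
\chi_T=S\Big(\mathop{\mathbb E}_{a\in\mathbb F_2^k}|\psi_a\rangle\langle\psi_a|^{\otimes T}\Big),
\qquad
\Phi(t)=\min_{W\le\mathbb F_2^k}\big(t\chi(W)+k-\dim W\big).
$$
The expression $\Phi(t)$ is the bound obtained by revealing the coset $a+W$ and applying subadditivity to what remains. Note that $\Phi(t)=k$ exactly when $t\ge\Lambda$.

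**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $M$, $D$ and $T\ge1$,*
$$
c\,\Phi\Big(\frac{T}{\log(2T)}\Big)\le\chi_T\le\Phi(T).
$$

The loss here depends on neither $k$ nor $n$. In Section 5 we show that none of the logarithms in these two theorems can be reduced.

Both proofs begin with a standard translation. There is a random vector $X\in\mathbb F_2^k$ such that $\chi_T$ is the entropy of a sum of $T$ independent copies of $X$. The definition of $\Lambda$ says that every quotient of $X$ has entropy at least $1/\Lambda$ per dimension. We follow this minimum entropy rate through two phases.

#### 1.2.1 From small rate to constant rate

When the rate is $2^{-L}$, we show that doubling the number of examples multiplies it by at least
$$
2\big(1-1/L-O(L^{-3/2})\big).
$$
Over all scales these losses multiply to a single factor $O(\log(2\Lambda))$. The coefficient of $1/L$ matters, because it becomes the exponent of that logarithm.

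To prove the estimate, we show that entropy lost in one doubling forces an almost equal loss per example in each of about $L$ later doublings. These losses together cannot exceed the entropy of one example.

#### 1.2.2 From constant rate to identification

Identification follows once the entropy is within a small additive constant of $k$. A direct use of the polynomial Freiman–Ruzsa (PFR) theorem shrinks the missing entropy by a constant factor per *doubling*, which would cost a power of $k$. We show instead that each *additional block* of $O(\Lambda\log(2\Lambda))$ examples halves our bound on the missing entropy. Hence $O(\log(2k))$ blocks suffice.

### 1.3 Related work

The optimal measurement for our ensembles is the Pretty Good Measurement [EF01]. Its success probability was expressed through Fourier coefficients in [AdW18], and estimated there for constant-rate codes. Alrabiah, Arunachalam, Grewal and Wright [AAGW26, Theorem 4.3] give an exact formula for the codeword states of general linear codes. Such formulas involve a $T$-fold convolution. Our contribution is to control that convolution using one-example entropies alone.

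Several particular classes have been analyzed directly. Caro [Car20] treats parities under product distributions. Arunachalam, Bravyi, Dutt and Yoder [ABDY22] obtain tight bounds for constant-degree phase states, using the weight distribution of Reed–Muller codes. Hadiashar, Nayak and Sinha [HNS23] recover the optimal PAC and agnostic lower bounds by a refined information-theoretic argument. We know of no earlier converse to the one-example bound that covers all linear classes with a loss polylogarithmic in $k$ and $\Lambda$.

Our main outside tool is the entropic PFR theorem of Gowers, Green, Manners and Tao [GGMT25]. Claim 8 below is a conditional form of their "endgame." The operations $\mathsf X^\pm$ come from Arıkan's channel polarization [Ari09]. Abbe, Sandon, Shashkov and Viazovska [ASSV24] combined polarization with PFR to study Reed–Muller codes, and Claim 12 follows their conditional use of PFR.

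Cohen and Zakharov [CZ25] showed that a set with $|A+A|\le|A|^{2-\eta}$ has large intersection with a subspace of dimension $O_\eta(\log|A|)$, and they pointed out the role of Bernoulli examples. Park [Par26], in work on exponential bounds for entropy quotients, applies PFR to sums of two posterior distributions, as we do. Lemma 9 belongs to this family of one-step estimates. We prove it in full because we need its leading constant and a summable error term.

PFR is also used in [LEE26] to derive rapid mixing from a min-entropy notion of spreadness. Our hypothesis involves only Shannon entropy. Entropic descriptions of mixing times are known for *random* generating sets of Abelian groups [Wil97, HO21], whereas our step distribution is arbitrary.

### 1.4 Organization

Section 2 translates the problem into one about random walks and collects the entropy tools. Section 3 proves Theorem 2, and Section 4 proves Theorem 1. Section 5 gives matching examples and applications. Section 6 lists open questions.

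## 2 Preliminaries

### 2.1 Notation

Logarithms are to base 2, $H$ is Shannon entropy, and $h$ is the binary entropy function. All random variables have finite support, and all implied constants are absolute. The letter $G$ denotes a finite-dimensional vector space over $\mathbb F_2$. For a subspace $K$, the variable $U_K$ is uniform on $K$. The *Ruzsa distance* is
$$
d[X;Y]=H(X'+Y')-\tfrac12H(X)-\tfrac12H(Y),
$$
where $X',Y'$ are independent copies of $X,Y$. It is symmetric and satisfies the triangle inequality (see [GGMT25]).

### 2.2 Quantum examples and random walks

Define $X\in\mathbb F_2^k$ by tossing a fair coin. On tails let $X=0$, and on heads let $X=m_i$ with $i\sim D$. Let $S_T$ be the sum of $T$ independent copies of $X$, and let $p_T$ be its distribution. The following facts are standard.

**Claim 3.** *We have $\chi(W)=H(X\bmod W^\perp)$ and $\chi_T=H(S_T)$. The optimal probability of identifying $a$ from $T$ examples, on average or in the worst case, is*
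$$
P_T=2^{-k}\Big(\sum_s\sqrt{p_T(s)}\Big)^2\ \ge\ 2^{H(S_T)-k}.
$$
*Moreover, $\chi_T\le\Phi(T)$ and $T^*\ge\Lambda/4$.*

*Proof.* We have
$$
\langle\psi_a|\psi_{a'}\rangle=\Pr_{i\sim D}[(a+a')\cdot m_i=0]=\mathbb E(-1)^{(a+a')\cdot X}.\tag{1}
$$
So the states $|\psi_a\rangle^{\otimes T}$ have the same Gram matrix as the states
$$
|\varphi_a\rangle=\sum_s\sqrt{p_T(s)}\,(-1)^{a\cdot s}|s\rangle ,
$$
and an isometry maps one family to the other. Averaging $|\varphi_a\rangle\langle\varphi_a|$ over $a\in W$ leaves one block of rank at most one for each coset of $W^\perp$. The average therefore has entropy $H(S_T\bmod W^\perp)$. This proves the two entropy formulas.

Measuring $|\varphi_a\rangle$ in the Hadamard basis returns $a$ with probability $P_T$. By Cauchy–Schwarz,
$$
|\varphi_a\rangle\langle\varphi_a|\le\Big(\sum_s\sqrt{p_T(s)}\Big)\operatorname{diag}(\sqrt{p_T}),
$$
so no measurement does better on average. Jensen's inequality gives $\sum_s\sqrt{p_T(s)}=\mathbb E\,p_T(S_T)^{-1/2}\ge2^{H(S_T)/2}$.

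Subadditivity gives $H(S_T\bmod W^\perp)\le T\chi(W)$, and hence $\chi_T\le T\chi(W)+\dim W^\perp$. Finally, let $r=\dim W\ge1$ and take $a$ uniform in $W$. The inequalities of Holevo and Fano give
$$
T^*\chi(W)\ge r-h(1/5)-\tfrac15\log(2^r-1)\ge r/4. \qquad\square
$$

### 2.3 Sources

We need random vectors with side information. A *source* on $G$ is a pair $\mathsf X=(X\mid Z)$ with $X\in G$. We view it as the random conditional distribution $X_z$ of $X$ given $Z=z$, and we ignore translations of each $X_z$. An ordinary random variable is a source with constant $Z$. The *entropy* and the *deficit* of a source are
$$
H(\mathsf X)=H(X\mid Z),\qquad \overline H(\mathsf X)=\dim G-H(\mathsf X).
$$

We use the following operations.

- For $V\le G$, the *quotient* $\mathsf X/V=(X\bmod V\mid Z)$ is a source on $G/V$.
- The *restriction* $\mathsf X|_V=(X\mid X\bmod V,Z)$ is, after translation, a source on $V$.
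- The *sum* $\mathsf X+\mathsf Y$ adds independent copies and keeps both pieces of side information. The sum of $t$ independent copies of $\mathsf X$ is written $t\mathsf X$.
- With $(X',Z')$ an independent copy of $(X,Z)$, we put
$$
\mathsf X^-=(X+X'\mid Z,Z'),\qquad \mathsf X^+=(X\mid X+X',Z,Z').
$$

Superscripts act from left to right, so $\mathsf X^{+-}=(\mathsf X^+)^-$. We say that $\mathsf Y$ *refines* $\mathsf X$, written $\mathsf Y\preceq\mathsf X$, if $\mathsf Y$ is obtained by adding side information. Refinement cannot increase entropy, and all the operations above preserve $\preceq$.

The chain rule and the definitions give three groups of facts.

**(S1)** $H(\mathsf X)=H(\mathsf X/V)+H(\mathsf X|_V)$ and $H(\mathsf X^-)+H(\mathsf X^+)=2H(\mathsf X)$. The same identities hold for $\overline H$.

**(S2)** $H(\mathsf X)\le H(\mathsf X+\mathsf Y)\le H(\mathsf X)+H(\mathsf Y)$. Also $(\mathsf X+\mathsf Y)/V=\mathsf X/V+\mathsf Y/V$ and $\mathsf X|_V+\mathsf Y|_V\preceq(\mathsf X+\mathsf Y)|_V$.

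**(S3)** $\mathsf X^+\preceq\mathsf X$, $\ (\mathsf X|_V)^+=\mathsf X^+|_V$, and $t(\mathsf X^+)\preceq(t\mathsf X)^+$.

For the last relation, note that the left side reveals each of the $t$ sums $X_i+X_i'$, while the right side reveals only their total.

We call a source

- *$\alpha$-thin* if $H(\mathsf X|_V)\le\alpha\dim V$ for all $V$;
- *$\alpha$-spread* if $H(\mathsf X/V)\ge\alpha\operatorname{codim}V$ for all $V$;
- *$\beta$-flat* if it is $(1-\beta)$-spread, that is, if $\overline H(\mathsf X/V)\le\beta\operatorname{codim}V$ for all $V$;
- *$\alpha$-balanced* if it is $\alpha$-thin and $H(\mathsf X)=\alpha\dim G$.

An $\alpha$-balanced source is $\alpha$-spread by (S1). By Claim 3, the variable $X$ of Section 2.2 is $(1/\Lambda)$-spread. From (S2) and the monotonicity under refinement we get:

**(S4)** Thinness passes to refinements, and from a sum to its summands. Spreadness and flatness pass to quotients, from a summand to the sum, and from a refinement to the source it refines.

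### 2.4 Known results and required claims

For $K\le G$ define
$$
\operatorname{dist}(\mathsf X,K)=H(\mathsf X/K)+\overline H(\mathsf X|_K).
$$
For an ordinary random variable $Y$ this equals $2d[Y;U_K]$, because $H(Y+U_K)=H(Y/K)+\dim K$. We quote two results. The first is the entropic PFR theorem for two equal variables. The second is an entropic Balog–Szemerédi–Gowers inequality, originally due to Tao.

**Theorem 4** ([GGMT25, Theorem 1.8]). *For every $G$-valued random variable $Y$ there is a subspace $K$ with $\operatorname{dist}(Y,K)\le11\,d[Y;Y]$.*

**Theorem 5** ([GGMT25, Lemma A.2]). *For jointly distributed $G$-valued random variables $A,B$,*
$$
\mathop{\mathbb E}_{s\sim A+B}d\big[(A\mid A+B=s);(B\mid A+B=s)\big]\le3I(A:B)+2H(A+B)-H(A)-H(B).
$$

The next claim makes a source thin or flat by discarding a controlled number of dimensions.

**Claim 6.**

1. *For every $\mathsf X$ and $\theta>0$ there is a $V$ such that $\mathsf X/V$ is $\theta$-thin and $\dim V\le H(\mathsf X)/\theta$.*
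2. *For finitely many sources $\mathsf X_i$ on $G$ and numbers $\theta_i>0$, there is a $V$ such that every $\mathsf X_i|_V$ is $\theta_i$-flat and $\operatorname{codim}V\le\sum_i\overline H(\mathsf X_i)/\theta_i$.*

*Proof.* For part 1, let $V$ minimize $H(\mathsf X/V)+\theta\dim V$. Comparison with the subspaces containing $V$ gives thinness. Comparison with $0$ gives the dimension bound.

For part 2, let $V$ minimize $\operatorname{codim}V+\sum_i\overline H(\mathsf X_i|_V)/\theta_i$. Comparison with $G$ gives the codimension bound. Comparison with $V'\le V$ gives
$$
\sum_i\overline H\big((\mathsf X_i|_V)/V'\big)/\theta_i\le\dim V-\dim V'.
$$
Every term is nonnegative, so each satisfies the bound separately. $\square$

We also use a filtration of Harder–Narasimhan type.

**Claim 7.**

1. *Every source $\mathsf X$ has a chain $0=V_0<\dots<V_r=G$ whose pieces $\mathsf P_i=(\mathsf X|_{V_i})/V_{i-1}$ are $\alpha_i$-balanced, with $\alpha_1\ge\dots\ge\alpha_r$. Moreover, $H(t\mathsf X)\ge\sum_iH(t\mathsf P_i)$ for all $t$.*
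2. *Let $\alpha>0$. Suppose that every $\alpha$-balanced source $\mathsf B$, on every space $G$, satisfies $H(\mathsf B^-)\ge\alpha'\dim G$. Then $\mathsf X^-$ is $\alpha'$-spread whenever $\mathsf X$ is $\alpha$-spread.*

*Proof.* Choose $V_1\ne0$ to maximize $H(\mathsf X|_{V_1})/\dim V_1$, call the maximum $\alpha_1$, and continue with $\mathsf X/V_1$. Maximality makes each piece balanced. If $\alpha_{i+1}>\alpha_i$, then $V_{i+1}$ would have been a better choice than $V_i$. The entropy inequality follows from (S1) and (S2).

For part 2, spreadness passes to quotients, so it suffices to show $H(\mathsf X^-)\ge\alpha'\dim G$. The last piece is a quotient of $\mathsf X$, so all $\alpha_i\ge\alpha$. Refine $\mathsf P_i$ by revealing its value with probability $1-\alpha/\alpha_i$, using an independent coin that is also revealed. This multiplies the entropy of every restriction by $\alpha/\alpha_i$, so the refinement is $\alpha$-balanced. Hence $H(\mathsf P_i^-)\ge\alpha'\dim(V_i/V_{i-1})$, and we sum over $i$. $\square$

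Finally, define
$$
\Delta(\mathsf X)=H(\mathsf X^{-+})-H(\mathsf X^{+-}).
$$
When this is small, the conditional distributions of $\mathsf X^{+-}$ are close to subspaces.

**Claim 8.** *Write $\mathsf X^{+-}=(Y\mid\Omega)$. There are subspaces $K_\omega$ with*
$$
\mathbb E_\omega\operatorname{dist}(Y_\omega,K_\omega)\le33\,\Delta(\mathsf X).
$$

*Proof.* Take four independent copies $(X_i,Z_i)$ and put
$$
R=(X_1+X_2+X_3+X_4,Z_1,Z_2,Z_3,Z_4),\qquad A=X_1+X_2,\qquad B=X_2+X_3 .
$$
Then $\mathsf X^{-+}=(A\mid R)$. Since $A+B=X_1+X_3$, we also have $\mathsf X^{+-}=(A\mid A+B,R)$. Thus $\Delta(\mathsf X)=I(A:A+B\mid R)$.

Permuting the first three copies permutes $A$, $B$, $A+B$ and only relabels $R$. So, given $R$, the three variables have equal entropy, and each pair has mutual information $\Delta(\mathsf X)$.

Apply Theorem 5 for each value of $R$ and average. Given $A+B$, the variable $B$ is a translate of $A$, so we obtain $\mathbb E_\omega d[Y_\omega;Y_\omega]\le3\Delta(\mathsf X)$. Now apply Theorem 4 for each $\omega$. $\square$

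## 3 The information in $T$ examples

In this section we prove Theorem 2. By (S1), $H(\mathsf X^+)$ is the entropy lost when two copies of $\mathsf X$ are added. For $\alpha\in(0,1)$ define
$$
f(\alpha)=\sup\big\{H(\mathsf X^+)/H(\mathsf X):\ \mathsf X\text{ is }\alpha\text{-thin},\ H(\mathsf X)>0\big\},
$$
where the supremum ranges over all dimensions. The function $f$ is nondecreasing and at most $1$.

**Lemma 9.** *As $L\to\infty$, we have $f(2^{-L})\le2/L+O(L^{-3/2})$.*

We derive the theorem from this lemma first, and prove the lemma in Section 3.2.

### 3.1 Growth of the entropy rate

**Lemma 10.** *There is an absolute constant $c>0$ such that if $\mathsf X$ is $\alpha$-spread, then $t\mathsf X$ is $c\min\{1,\alpha t/\log(2t)\}$-spread for every integer $t\ge1$.*

*Proof.* We may assume $\alpha>0$. An $\alpha$-balanced source satisfies $H(\mathsf B^-)\ge(2-f(\alpha))\alpha\dim G$. So by Claim 7 and Lemma 9 there are constants $C$ and $L_*\ge2$ with the following property. For $L\ge L_*$, doubling a $2^{-L}$-spread source gives a $2^{-F(L)}$-spread source, where
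$$
F(L)=L-1+\frac{\log e}{L}+\frac{C}{L^{3/2}}\ \in\ [L-1,\ L-\tfrac12].
$$

Let $L_0=\log(1/\alpha)$ and $N=\lfloor\log t\rfloor$, and set $L_{j+1}=F(L_j)$ as long as $L_j\ge L_*$. If $L_j<L_*$ for some $j\le N$, then $t\mathsf X$ is $2^{-L_*}$-spread by (S4), and we are done.

Otherwise, for each $j<N$,
$$
\log L_j-\log L_{j+1}\ge\frac{(L_j-L_{j+1})\log e}{L_j}\ge\frac{\log e}{L_j}-O(L_j^{-2}).
$$
Therefore
$$
L_{j+1}+\log L_{j+1}\le L_j+\log L_j-1+O(L_j^{-3/2}).
$$
The $L_j$ are at least $2$ and lie at least $1/2$ apart, so the error terms sum to $O(1)$. This gives
$$
L_N\le L_0-N+\log(L_0/L_N)+O(1).
$$
Since $L_0\le L_N+N$, we have $L_0/L_N\le N+1\le\log(2t)$. Hence $2^{-L_N}=\Omega(\alpha t/\log(2t))$, and $t\mathsf X$ is $2^{-L_N}$-spread. $\square$

*Proof of Theorem 2.* The upper bound is in Claim 3. For the lower bound, put $\tau=T/\log(2T)$ and apply Claim 7 to $X$. Let $V$ be the last $V_i$ with $\alpha_i\ge1/\tau$, or $V=0$ if there is none. Applying Lemma 10 to every piece gives
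$$
H(S_T)\ge c\sum_i\min\{1,\tau\alpha_i\}\dim(V_i/V_{i-1})=c\big(\dim V+\tau H(X/V)\big).
$$
With $W=V^\perp$, the right side equals $c(k-\dim W+\tau\chi(W))\ge c\,\Phi(\tau)$. $\square$

### 3.2 Thin sources lose little entropy

Adding a uniform element of a subspace to a thin source wastes almost no entropy. By Claim 8, the same holds for $\mathsf X^{+-}$ up to an error controlled by $\Delta(\mathsf X)$.

**Claim 11.** *If $\mathsf N$ is $\theta$-thin with $\theta\le1$, then for every $\mathsf X$,*
$$
H(\mathsf N+\mathsf X^{+-})\ge H(\mathsf N)+(1-\theta)H(\mathsf X^{+-})-33\Delta(\mathsf X).
$$

*Proof.* For any random variable $Y$ and subspace $K$, (S1) and (S2) give
$$
H(\mathsf N+Y)\ge H(\mathsf N/K)+H(Y|_K)\ge H(\mathsf N)-\theta\dim K+H(Y|_K).
$$
Furthermore,
$$
H(Y|_K)-\theta\dim K=(1-\theta)\big(H(Y)-H(Y/K)\big)-\theta\overline H(Y|_K)\ge(1-\theta)H(Y)-\operatorname{dist}(Y,K).
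$$
Apply this to the pairs $(Y_\omega,K_\omega)$ of Claim 8 and average. $\square$

*Proof of Lemma 9.* Let $\mathsf X$ be $\alpha$-thin with $u=H(\mathsf X)>0$. Fix $\theta\in(0,1)$ and an integer $J\ge1$, and put
$$
\rho=2^J\alpha/\theta,\qquad\lambda=(1-\theta)(1-f(\theta)/2).
$$
The proof has four steps.

**1. Make the first $J$ doublings thin.** Apply Claim 6(1) to $2^J\mathsf X$. We get a $V$ with $\dim V\le2^Ju/\theta$ such that, by (S4), all the sources
$$
\mathsf Y_j=2^j(\mathsf X/V),\qquad 0\le j\le J,
$$
are $\theta$-thin. Define the normalized losses $x_j=H(\mathsf Y_j^+)/(2^ju)$.

Thinness of $\mathsf X$ gives $H(\mathsf X|_V)\le\rho u$. Also $H(\mathsf X^-)\ge H(\mathsf Y_0^-)$. By (S1), it follows that
$$
H(\mathsf X^+)/u\le2\rho+x_0.\tag{2}
$$
The identity $2^{-j}H(\mathsf Y_j)-2^{-j-1}H(\mathsf Y_j^-)=ux_j/2$ telescopes to
$$
x_0+\dots+x_J\le2.\tag{3}
$$

**2. Compare losses at different scales.** We claim that
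$$
x_j+33x_{i+1}\ge34\lambda x_i\qquad\text{for }0\le i<j\le J.\tag{4}
$$
Let $m=2^{j-i-1}$ and $w=H(\mathsf Y_i^{+-})$. By (S3),
$$
m(\mathsf Y_i^{+-})\preceq\mathsf Y_j^+\preceq\mathsf Y_j .
$$
So this sum and all its partial sums are $\theta$-thin. Apply Claim 11 once for each of the $m$ summands, using $\Delta(\mathsf Y_i)=H(\mathsf Y_{i+1}^+)-w$. This gives
$$
H(\mathsf Y_j^+)\ge m\big((34-\theta)w-33H(\mathsf Y_{i+1}^+)\big).
$$
Since $\mathsf Y_i^+$ is $\theta$-thin, $w\ge(2-f(\theta))H(\mathsf Y_i^+)$. Dividing by $2^ju$ and using $34-\theta\ge34(1-\theta)$ proves (4).

**3. Show that $f(\alpha)\to0$ as $\alpha\to0$.** Put $\sigma_J=\sum_{j=1}^J1/(33+j)$. By (3), some $j\in[J]$ has $(33+j)x_j\le2/\sigma_J$. Sum (4) over $i<j$ and rearrange:
$$
33x_0\le(33-34\lambda)\sum_{i<j}x_i+(33+j)x_j\le2\max\{0,33-34\lambda\}+2/\sigma_J .
$$
By (2), taking the supremum over $\mathsf X$,
$$
33f(\alpha)\le66\rho+2\max\{0,33-34\lambda\}+2/\sigma_J .
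$$
Let $f_0=\lim_{\alpha\to0}f(\alpha)$. Send first $\alpha\to0$, then $J\to\infty$, and then $\theta\to0$. We obtain $33f_0\le\max\{0,34f_0-2\}$. Since $f_0\le1$, this forces $f_0=0$.

**4. Obtain the rate.** Let $\kappa=34\lambda-33$, so that
$$
1-34\theta-17f(\theta)\le\kappa\le1 .
$$
By step 3, $\kappa>0$ for small $\theta$. Fix $j\le J$ and let $x_i$ be the largest of $x_0,\dots,x_j$. If $i=j$, then $x_j\ge x_0$. If $i<j$, then $x_{i+1}\le x_i$, and (4) gives $x_j\ge\kappa x_i\ge\kappa x_0$. So every $x_j$ is at least $\kappa x_0$. Now (2) and (3) give
$$
f(\alpha)\le2\rho+\frac{2}{\kappa(J+1)}.\tag{5}
$$

Take $\alpha=2^{-L}$, $\theta=2^{-\sqrt L}$ and $J=\lfloor L-2\sqrt L\rfloor$. Then $\rho\le2^{-\sqrt L}$ and $\kappa\to1$, so (5) gives $f(2^{-L})=O(1/L)$. This in turn gives $f(\theta)=O(L^{-1/2})$, and hence $\kappa\ge1-O(L^{-1/2})$. A second use of (5) proves the lemma. $\square$

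## 4 Identifying the concept

Lemma 10 reaches a constant entropy rate. In this section we raise the rate to $1-\delta/k$ and so prove Theorem 1.

### 4.1 Proof of the upper bound

A constant number of doublings takes any positive constant rate to any constant rate below $1$.

**Claim 12.** *If $\mathsf X$ is $\alpha$-spread with $\alpha\in(0,1)$, then $\mathsf X^-$ is $(\alpha+\min\{\alpha,1-\alpha\}/24)$-spread.*

*Proof.* By Claim 7 it suffices to bound the entropy gain of an $\alpha$-balanced source $\mathsf B=(B\mid Z)$. Put
$$
\gamma=H(\mathsf B^-)-H(\mathsf B)=\mathbb E_{z,z'}d[B_z;B_{z'}],
$$
and fix $z'$ with $\mathbb E_zd[B_z;B_{z'}]\le\gamma$. The triangle inequality gives $d[B_{z'};B_{z'}]\le2\gamma$. Theorem 4 then gives a $K$ with $\operatorname{dist}(B_{z'},K)\le22\gamma$. By the triangle inequality again,
$$
24\gamma\ge\mathbb E_z\operatorname{dist}(B_z,K)=\operatorname{dist}(\mathsf B,K)\ge\alpha\operatorname{codim}K+(1-\alpha)\dim K .
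$$
The right side is at least $\min\{\alpha,1-\alpha\}\dim G$. $\square$

The remaining ingredient is a contraction estimate in which one summand has a fixed flatness.

**Lemma 13.** *There is an absolute constant $\beta_0\in(0,1)$ such that if $\mathsf X$ is $\beta_0$-flat and $\mathsf Y$ is $\beta$-flat, with $0<\beta\le\beta_0$, then $\mathsf X+\mathsf Y$ is $(\beta/2)$-flat.*

*Proof of Theorem 1, given Lemma 13.* The lower bound is in Claim 3. For the upper bound, recall that $X$ is $(1/\Lambda)$-spread. By Lemma 10, $S_{t}$ is $c$-spread for some $t=O(\Lambda\log(2\Lambda))$. By Claim 12, after multiplying $t$ by an absolute constant, $S_t$ is $\beta_0$-flat.

Induction with Lemma 13 shows that $S_{st}$ is $2^{1-s}\beta_0$-flat for every $s\ge1$. For $s=\lceil\log(2k/\delta)\rceil$ this gives $k-H(S_{st})\le\delta$. By Claim 3, $P_{st}\ge2^{-\delta}\ge1-\delta$. $\square$

It remains to prove Lemma 13. We first treat two equal summands.

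### 4.2 Adding a flat source to itself

For $\beta\in(0,1)$ define
$$
g(\beta)=\sup\big\{\overline H(\mathsf X^-)/\overline H(\mathsf X):\ \mathsf X\text{ is }\beta\text{-flat},\ \overline H(\mathsf X)>0\big\}.
$$
This function is nondecreasing and at most $1$. Write $\mathsf X^{(j)}$ for the result of applying $+$ to $\mathsf X$ a total of $j$ times. By (S1), $\overline H(\mathsf X^{(j)})\le2^j\overline H(\mathsf X)$.

The argument follows Section 3.2 with the roles of $+$ and $-$ exchanged. The next claim replaces Claim 11.

**Claim 14.** *If $\mathsf X^+$ is $\theta$-flat, then $\overline H(\mathsf X^{+-})\le33\Delta(\mathsf X)+4\theta\,\overline H(\mathsf X^+)$.*

*Proof.* Write $\mathsf X^+=(Q\mid Z)$. The conditional distributions of $\mathsf X^{+-}$ are $Y=Q_z+Q_{z'}$, with $z,z'$ independent. Let $K=K_{z,z'}$ be given by Claim 8.

By Claim 6(2), choose $V=V_z$, depending only on $z$, such that $Q_z|_V$ is $\frac12$-flat and $\operatorname{codim}V\le2\overline H(Q_z)$. Then $Y|_V$ is $\frac12$-flat by (S2) and (S4). Hence
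$$
\begin{aligned}
\overline H(Y/K)&\le\overline H\big(Y/(K\cap V)\big)\\
&=\overline H(Y/V)+\overline H\big((Y|_V)/(K\cap V)\big)\\
&\le\overline H(Q_{z'}/V)+\tfrac12\operatorname{codim}K .
\end{aligned}
$$
Since $\operatorname{codim}K=\overline H(Y/K)+H(Y/K)$, this rearranges to
$$
\overline H(Y/K)\le2\overline H(Q_{z'}/V)+H(Y/K).
$$
Adding $\overline H(Y|_K)$ to both sides gives
$$
\overline H(Y)\le2\overline H(Q_{z'}/V_z)+\operatorname{dist}(Y,K).
$$
For fixed $z$, the average of $\overline H(Q_{z'}/V_z)$ over $z'$ is
$$
\overline H(\mathsf X^+/V_z)\le\theta\operatorname{codim}V_z\le2\theta\,\overline H(Q_z).
$$
Averaging over $z$ as well proves the claim. $\square$

**Lemma 15.** $g(\beta)=O(\beta^{1/200})$.

*Proof.* Let $\mathsf X$ be $\beta$-flat with $u=\overline H(\mathsf X)>0$. Fix $\theta\in(0,1)$ and an integer $J\ge1$. Put $\rho=2^J\beta/\theta$ and $\mu=1-g(\theta)/2$.

**1. Make the first $J$ refinements flat.** Apply Claim 6(2) to $\mathsf X^{(J)}$. We get a $V$ with $\operatorname{codim}V\le2^Ju/\theta$ such that, for $\mathsf Y=\mathsf X|_V$, all of $\mathsf Y^{(0)},\dots,\mathsf Y^{(J)}$ are $\theta$-flat. Here we used (S3) and (S4). Define $y_j=\overline H(\mathsf Y^{(j)-})/(2^ju)$.

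By (S1) and (S2), $\overline H(\mathsf X^-)\le\overline H(\mathsf X/V)+\overline H(\mathsf Y^-)$. Flatness of $\mathsf X$ and the same telescoping as in (3) give
$$
\overline H(\mathsf X^-)/u\le\rho+y_0,\qquad y_0+\dots+y_J\le2.\tag{6}
$$

**2. Compare consecutive scales.** Let $j<J$. Since $\mathsf Y^{(j)-}$ is $\theta$-flat,
$$
\Delta(\mathsf Y^{(j)})=\overline H(\mathsf Y^{(j+1)-})-\overline H(\mathsf Y^{(j)-+})\le2^{j+1}u\,(y_{j+1}-\mu y_j).
$$
Claim 14, applied to $\mathsf Y^{(j)}$, gives $y_{j+1}\le33(y_{j+1}-\mu y_j)+4\theta$. Equivalently,
$$
32y_{j+1}\ge33\mu y_j-4\theta.\tag{7}
$$

**3. Show that $g(\beta)\to0$ as $\beta\to0$.** Choose $j\in[J]$ with $y_j\le2/J$. Sum (7) over the indices below $j$, use (6), and take the supremum over $\mathsf X$:
$$
32g(\beta)\le32\rho+2\max\{0,32-33\mu\}+64/J+4J\theta .
$$
Let $g_0=\lim_{\beta\to0}g(\beta)$. Send first $\beta\to0$, then $\theta\to0$, and then $J\to\infty$. We obtain $32g_0\le\max\{0,33g_0-2\}$, so $g_0=0$.

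**4. Obtain the rate.** For small $\theta$ we now have $g(\theta)\le0.01$. Then (7) gives $y_{j+1}\ge1.02\,y_j-\theta/8$, and hence
$$
y_{j+1}-7\theta\ge1.02\,(y_j-7\theta).
$$
Since $y_J\le2$, it follows from (6) that
$$
g(\beta)\le\rho+7\theta+2\cdot1.02^{-J}.
$$
Take $\theta=\beta^{1/3}$ and $J=\lfloor\frac13\log(1/\beta)\rfloor$. Then $\rho\le\beta^{1/3}$, and $\frac13\log1.02>1/200$. This proves the lemma for small $\beta$. For the remaining $\beta$ it follows from $g\le1$. $\square$

### 4.3 Adding sources of different flatness

In Lemma 13 the deficit of $\mathsf Y$ may be far smaller than that of $\mathsf X$. We apply $+$ to $\mathsf Y$ until the two deficit bounds are comparable.

*Proof of Lemma 13.* Both hypotheses pass to quotients, so it suffices to prove $\overline H(\mathsf X+\mathsf Y)\le\beta r/2$, where $r=\dim G$. Choose $J\ge0$ with $\beta_0/2<2^J\beta\le\beta_0$, and let $\theta_j=\sqrt{2^j\beta}$.

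Apply Claim 6(2) simultaneously to $\mathsf Y^{(0)},\dots,\mathsf Y^{(J)}$ with parameters $\theta_0,\dots,\theta_J$, and to $\mathsf X$ with parameter $\sqrt{\beta_0}$. The resulting $V$ satisfies
$$
\operatorname{codim}V\le\Big(\sqrt{\beta_0}+\sum_{j\le J}\theta_j\Big)r\le5\sqrt{\beta_0}\,r .
$$
Let $\mathsf A=\mathsf X|_V$ and $\mathsf B=\mathsf Y|_V$. Then $\mathsf A$ is $\sqrt{\beta_0}$-flat with deficit at most $\beta_0r$. Each $\mathsf B^{(j)}$ is $\theta_j$-flat with deficit at most $2^j\beta r$. By (S1) and (S2),
$$
\overline H(\mathsf X+\mathsf Y)\le\overline H(\mathsf Y/V)+\overline H(\mathsf A+\mathsf B)\le5\sqrt{\beta_0}\,\beta r+\overline H(\mathsf A+\mathsf B).\tag{8}
$$

Let $\mathsf C$ be any source on $V$. Take one copy $A$ of $\mathsf A$ and two copies $C,C'$ of $\mathsf C$, all independent, and let $Z$ collect their side information. Then
$$
H(\mathsf A+\mathsf C^+)+H(\mathsf C^-)=H(A+C,\,A+C'\mid Z)\le2H(\mathsf A+\mathsf C).
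$$
In terms of deficits, $2\overline H(\mathsf A+\mathsf C)\le\overline H(\mathsf A+\mathsf C^+)+\overline H(\mathsf C^-)$. Applying this to $\mathsf C=\mathsf B^{(0)},\dots,\mathsf B^{(J-1)}$ gives
$$
\overline H(\mathsf A+\mathsf B)\le2^{-J}\,\overline H(\mathsf A+\mathsf B^{(J)})+\sum_{j<J}2^{-j-1}\,\overline H(\mathsf B^{(j)-}).\tag{9}
$$
The sum in (9) is at most $\frac12\beta r\sum_{j<J}g(\theta_j)$. By Lemma 15 this is $O(\beta_0^{1/400})\,\beta r$.

For the first term of (9), let $\mathsf E$ equal $\mathsf A$ or $\mathsf B^{(J)}$ according to a fair coin that is part of the side information. Then $\mathsf E$ is $\sqrt{\beta_0}$-flat and has deficit at most $\beta_0r$. The two coins in $\mathsf E^-$ differ with probability $1/2$, so
$$
\overline H(\mathsf A+\mathsf B^{(J)})\le2\overline H(\mathsf E^-)\le2g(\sqrt{\beta_0})\,\beta_0r .
$$
Since $2^{-J}\beta_0<2\beta$, the first term of (9) is also $O(\beta_0^{1/400})\,\beta r$.

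Substituting into (8) gives $\overline H(\mathsf X+\mathsf Y)\le O(\beta_0^{1/400})\,\beta r$. This is at most $\beta r/2$ when $\beta_0$ is a small enough absolute constant. $\square$

## 5 Optimality and additional results

### 5.1 The logarithms are necessary

All the examples in this subsection are classes of parities: the rows of $M$ are all the vectors of $\mathbb F_2^k$, and only $D$ varies.

**Theorem 16.**

1. *For $k\ge26$ and $0<p\le1/4$, there is a $D$ with $\Lambda=\Theta(1/h(p))$ and $T^*=\Theta(\Lambda\log(2\Lambda)\log k)$.*
2. *For $2^{-k}\le p\le1$, there is a $D$ for which both $\Lambda$ and $T^*$ are $\Theta(1/p)$.*
3. *Suppose that $c'>0$ and a positive function $q$ satisfy $\chi_T\ge c'\Phi(T/q(T))$ for all $M,D,T$. Then $q(T)=\Omega_{c'}(\log T)$.*

*Proof.* For part 1, let the coordinates of $m\sim D$ be independent, each equal to $1$ with probability $p$. A linear image of $m$ of rank $r$ has entropy at least $rh(p)$. To see this, choose $r$ coordinates on which the map is invertible and condition on the others. Conditioning on the coin that defines $X$ gives $\chi(W)\ge\frac12h(p)\dim W$. Also $\chi(\mathbb F_2^k)\le kh(p)$. Hence
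$$
1/h(p)\le\Lambda\le2/h(p),\qquad\Lambda\log(2\Lambda)=\Theta(1/p).
$$

Put $\gamma=(1-2p)^T\ge e^{-4pT}$. Given the $T$ coins, the coordinates of $S_T$ are independent, each with mean at most $(1-\gamma)/2$. Let $E$ be the set of vectors of weight at most $k/2-\gamma k/4$. By Hoeffding's inequality, both $\Pr[S_T\notin E]$ and $|E|/2^k$ are at most $e^{-\gamma^2k/8}$.

Cauchy–Schwarz, applied separately on $E$ and on its complement, gives $P_T\le4e^{-\gamma^2k/8}$. So $P_T\ge4/5$ requires $\gamma^2k\le13$, and therefore $T\ge\ln(k/13)/(8p)$. Theorem 1 gives the matching upper bound.

For part 2, let $m$ be uniform with probability $p$ and zero otherwise. The sum $S_T$ is uniform as soon as one step is uniform. Hence $P_T\ge1-(1-p/2)^T$ and $T^*=O(1/p)$. On the other hand, $\chi(\mathbb F_2^k)\le h(p/2)+pk/2=O(pk)$, so $\Lambda=\Omega(1/p)$. The inequality $\Lambda\le4T^*$ completes this part.

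For part 3, fix $\zeta\in(0,1/4]$ with $h(\zeta)<c'$, and use the distribution of part 1 with $p=\zeta/T$. Each coordinate of $S_T$ equals $1$ with probability at most $\zeta$, so $\chi_T<c'k$. Thus $\Phi(T/q(T))<k$, which means $T/q(T)<\Lambda\le2/h(p)$. It follows that $q(T)>\frac\zeta2\log(T/\zeta)$. $\square$

### 5.2 Additional results

#### 5.2.1 Codes with symmetry

For symmetric codes, $\Lambda$ can be computed by counting. Let $n_W$ be the number of distinct functionals on $W$ among the maps $a\mapsto a\cdot m_i$.

**Theorem 17.** *Let $D$ be uniform, and let a group $\Gamma$ permute the coordinates transitively while preserving the code. Then*
$$
\Lambda=\max_{W\ne0,\ W\ \Gamma\text{-invariant}}\ \frac{\dim W}{1+\frac12\log n_W}.
$$

*Proof.* Submodularity of entropy gives $\chi(W+W')+\chi(W\cap W')\le\chi(W)+\chi(W')$. The function $\Lambda\chi(W)-\dim W$ is therefore nonnegative and submodular, so its zeros are closed under sums. It is also $\Gamma$-invariant. The sum of all its zeros is thus a nonzero invariant subspace that attains $\Lambda$.

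On a nonzero invariant $W$, transitivity makes all the coordinate functionals nonzero, and makes each of them occur equally often. Hence $\chi(W)=1+\frac12\log n_W$. $\square$

For example, let $A$ be a multiplicative subgroup of $\mathbb F_{2^k}$ of size at least $2^{\gamma k}$ that lies in no proper subfield. Consider the concepts $x\mapsto\operatorname{Tr}(ax)$ under the uniform distribution on $A$. The span of $A$ is a subfield, hence the whole field. So the only nonzero subspace invariant under multiplication by $A$ is the whole space, and $\Lambda\le2/\gamma$. Therefore $O(\gamma^{-1}\log(2/\gamma)\log(2k))$ quantum examples suffice, whereas $k$ classical examples are necessary.

#### 5.2.2 Other ensembles and random walks

The proofs of Theorems 1 and 2 use the states only through their inner products, written as in the last expression of (1). They therefore hold for every orbit $|\psi_a\rangle=R_a|\psi_0\rangle$ of a unitary representation $R$ of $\mathbb F_2^k$, provided $\Lambda<\infty$. In that setting, $\Pr[X=x]$ is the squared norm of the component of $|\psi_0\rangle$ on which each $R_a$ acts as $(-1)^{a\cdot x}$. This covers the agnostic and noisy ensembles of [AdW18], as well as the phase states of linear codes.

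Every distribution on $\mathbb F_2^k$ arises from such an orbit. This gives a classical consequence.

**Theorem 18.** *Let $X$ be a random vector in $\mathbb F_2^k$ such that*
$$
\Lambda=\max_{V\ne\mathbb F_2^k}\frac{\operatorname{codim}V}{H(X\bmod V)}<\infty .
$$
*Let $t_{\rm mix}$ be the first time at which the random walk with step $X$ is within total variation distance $1/10$ of uniform. Then*
$$
\Lambda/4\le t_{\rm mix}\le O\big(\Lambda\log(2\Lambda)\log(2k)\big).
$$

*Proof.* At distance at most $1/10$ we have $\sqrt{P_T}\ge\sum_s\min\{p_T(s),2^{-k}\}\ge9/10$. So $P_T\ge4/5$, and Claim 3 gives the lower bound. The proof of Theorem 1 bounds $k-H(S_T)$, which is the relative entropy from the uniform distribution. Pinsker's inequality then gives the upper bound. $\square$

## 6 Conclusion

For a linear concept class, identification from quantum examples is hard only when one example says little about some subcode. The elementary information count, applied to the worst subcode, gives the sample complexity up to a factor $O(\log(2\Lambda)\log(2k))$, and this factor is optimal.

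Several questions remain open.

- Does a similar theorem hold for nonlinear classes, with arbitrary subclasses in place of subcodes? Our proof uses the group structure throughout.
- What replaces $\Lambda$ for $\varepsilon$-approximate learning when some nonzero codewords have weight below $2\varepsilon$? Our upper bound still applies there, but the lower bound need not.
- Our measurement acts jointly on all the examples and need not be efficient. For which codes and distributions can its sample complexity be approached in polynomial time?
- Is Bernoulli noise exactly extremal? That is, for $p\le1/2$, is the sum of two independent copies of an $h(p)$-spread variable always $h(2p(1-p))$-spread?
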